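# What a Perceptron Learns from a Dominating Dataset: The Exponent $n/(n+2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominating dataset is obtained by discarding, class by class, every point that lies within distance $\varepsilon$ of a point already kept. Such datasets have been proposed as small substitutes for a training set. We determine which classifier a perceptron learns from them as the sample grows. For two Gaussian classes in $\mathbb R^n$, $n\ge2$, with a common covariance matrix, it is the Bayes rule with the prior odds raised to the power $n/(n+2)$. The exponent is the same for all reduced sizes between $(\log N)^n$ and the sample size $N$. Gaussian tails are critical. With lighter tails the prior is forgotten. With heavier tails only the majority class is predicted, although the reduced classes have asymptotically equal sizes. If the covariance determinants differ, the classifier becomes constant, however well separated the classes are.

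## 1 Introduction

Training a neural network is cheaper on a smaller dataset, and a natural way to shrink a dataset is to remove points that nearly repeat other points of the same class. Gonzalez-Diaz, Gutiérrez-Naranjo and Paluzo-Hidalgo [8] formalized this idea through *$\varepsilon$-representative datasets*, which they compute as dominating sets of a proximity graph. They showed that a perceptron with given weights has nearly the same error on both datasets, provided that all representatives stand for the same number of points. They then tested the method on clusters of normally distributed points.

Their algorithm does not enforce this balance condition. On Gaussian data, a representative near the mean stands for many points, and one in the tail stands only for itself. The weights learned from the reduced dataset may therefore differ from those learned from the original one. This leads to our question: *which classifier does the perceptron learn from the dominating dataset?*

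We answer it when the dominating sets are built greedily in random order. Take Gaussian classes with means $\mu_0,\mu_1$, covariance matrix $\Sigma$ and proportions $\pi_0,\pi_1$. We prove that the learned decision boundary converges to
$$\Big\langle \Sigma^{-1}(\mu_1-\mu_0),\,x-\frac{\mu_0+\mu_1}{2}\Big\rangle+\frac{n}{n+2}\log\frac{\pi_1}{\pi_0}=0 .$$
The optimal boundary has $1$ in place of $n/(n+2)$. In the plane, for instance, odds of $100:1$ are treated as odds of $10:1$.

The reason is the following. A class of $N_c$ points is reduced to an almost uniform sample of an ellipsoid of radius about $\sqrt{2\log(N_c\varepsilon^n)}$. To first order the two ellipsoids coincide and the labels carry no information. Two small effects remain, the displacement of the ellipsoids and the difference of their volumes. For Gaussian tails they influence the perceptron at the same order. The volume supplies the factor $n$, and the covariance of a uniform ellipsoid supplies the factor $n+2$.

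Earlier guarantees for covering subsets are inequalities in terms of the covering radius. Examples are those of [8], the bound of Sener and Savarese [17], and the result for decision trees of Perera-Lago et al. [14], who point out that it does not compare trained models. The closest asymptotic work we know is that of Ayed and Hayou [1]. They show that pruning by a pointwise score can fail, by studying the limiting distribution of a fixed fraction of the data. Here the kept points interact and their fraction tends to zero. Moreover, the limiting error is minimized by the zero weights, so it does not determine a decision boundary. Owen's limit for infinitely imbalanced logistic regression [11] is similar in spirit, but involves no selection of points. To our knowledge, the limiting classifier has not been identified before for a covering-based reduction.

The greedy algorithm is known in probability as random sequential adsorption. Its limit theory covers bounded input [13], possibly non-uniform [2], and uniform input up to saturation [12, 16]. A Gaussian sample is saturated at its centre and sparse in its tails, and we must count points in the layer between the two. For this we adapt the chain argument of [13], and the combination of local saturation and percolation due to Schreiber, Penrose and Yukich [16]. Limit shapes of rescaled samples [6], and the relation between least squares and Fisher's discriminant [9], are classical.

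Section 2 collects definitions and tools. Section 3 introduces the model and studies the algorithm locally. Section 4 describes the size and shape of its output. Section 5 proves the main theorem, and Section 6 treats classes of different spread. Section 7 discusses limitations and open cases.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed Euclidean balls, and $\kappa=\operatorname{vol}B(0,1)$. The abbreviation w.h.p. means with probability tending to one. Constants $C$ may change from line to line and do not depend on the sample size.

### 2.1 Perceptrons and Representative Datasets

A binary dataset $\mathcal D$ is a finite set of pairs $(x,c)\in\mathbb R^n\times\{0,1\}$. For $w\in\mathbb R^{n+1}$, put $wx=w_0+\sum_i w_ix_i$, and let $\sigma(z)=1/(1+e^{-z})$. The perceptron $\mathcal N_w$ predicts $1$ if $wx\ge0$ and $0$ otherwise. As in [8], its error is
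$$L(w,\mathcal D)=\frac1{\#\mathcal D}\sum_{(x,c)\in\mathcal D}\big(c-\sigma(wx)\big)^2 .$$

**Definition 1.** Scan the points of $\mathcal D$ in order, and *accept* a point if its distance to every previously accepted point of its class is greater than $\varepsilon$. The accepted points, with their labels, form the *dominating dataset* $\tilde{\mathcal D}$.

Every point is within $\varepsilon$ of an accepted point of its class, so $\tilde{\mathcal D}$ is $\varepsilon$-representative. This is Algorithm 1 of [8] with the greedy choice of dominating set.

### 2.2 Tools from Probability and Geometry

We use four standard results.

**(F1) Mecke formula** [10]. For a Poisson process $\Pi$ with non-atomic intensity measure $\mu$, and $h\ge0$,
$$\mathbf E\sum_{z_1,\dots,z_j\in\Pi\text{ distinct}}h(z_1,\dots,z_j,\Pi\setminus\{z_1,\dots,z_j\})=\int \mathbf E\,h(z_1,\dots,z_j,\Pi)\,d\mu^j .$$

**(F2) Efron–Stein inequality** [4]. Let $F$ be a square-integrable function of independent variables, and let $F^i$ be its value after resampling the $i$-th one. Then $\operatorname{Var}F\le\frac12\sum_i\mathbf E(F-F^i)^2$. By martingale convergence, countably many variables are allowed.

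**(F3) Uniformity over half-spaces** [15]. If probability measures $P_N$ on $\mathbb R^n$ converge weakly to an absolutely continuous $P$, the convergence is uniform over half-spaces. Integrating over level sets gives
$$\sup_w\Big|\int\varphi(wx)\,d(P_N-P)\Big|\to0$$
for every bounded monotone $\varphi$. By passing to subsequences, the same holds for random measures and convergence in probability.

**(F4) Polynomials** [3, 5]. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. For a nonzero polynomial $G$ and a bounded set $U$, there are $C$ and $\alpha\in(0,1]$ such that $\operatorname{vol}\{x\in U:|G(x)|\le\delta\}\le C\delta^\alpha$ for all $\delta>0$.

## 3 Dominating Datasets of Random Samples

Fix $n\ge2$ and $p\ge1$. For $c\in\{0,1\}$, fix a point $\mu_c$ and a norm $\|\cdot\|_c$ with unit ball $K_c$. Class $c$ has density
$$f_c(x)\propto\exp\big(-\|x-\mu_c\|_c^p/p\big).$$
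Gaussian classes correspond to $p=2$ and $\|x\|_c^2=x^{\top}\Sigma_c^{-1}x$.

The dataset $\mathcal D_N$ consists of $N=N_0+N_1$ independent points, $N_c$ of them drawn from $f_c$, where $N_c/N\to\pi_c\in(0,1)$. It is scanned in the order of sampling. The accuracy of a perceptron on new data is
$$\mathbb A(w)=\sum_c\pi_c\int_{\{\mathcal N_w=c\}}f_c .$$

The radius $\varepsilon$ depends on $N$. Put
$$\tau=N\varepsilon^n,\qquad R=(p\log\tau)^{1/p}.$$
Except in Proposition 4, we assume that
$$\tau\to\infty\qquad\text{and}\qquad \varepsilon R^{\max\{1,\,p-1\}}\to0. \tag{H}$$
For example, (H) holds for $\varepsilon=N^{-a}$ with $0<a<1/n$. It implies that $\varepsilon\to0$, $R\to\infty$ and $R^p=O(\log N)$.

We call random weights *near-optimal* for a dataset if their error is within $o_P(1)$ of the infimum. The following routine fact is our benchmark. Write $L_\infty(w)=\sum_c\pi_c\int(c-\sigma(wx))^2f_c(x)\,dx$.

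**Proposition 1.** *Let $w$ be near-optimal for one of the following:*

- *the dataset $\mathcal D_N$;*
- *a uniformly random subset of $\mathcal D_N$ whose size tends to infinity;*
- *the dataset $\tilde{\mathcal D}_N$, with each point of $\mathcal D_N$ giving unit weight to one of its representatives.*

*Then $1-\mathbb A(w)\le4\inf L_\infty+o_P(1)$. For Gaussian classes with a common covariance matrix, $\mathbb A(w)$ converges in probability to the Bayes accuracy.*

*Proof.* In all three cases the labelled empirical measure converges weakly to the true distribution. In the third case this is because no mass moves by more than $\varepsilon$. By (F3), $L_\infty(w)\to\inf L_\infty$ in probability. A misclassified point has squared error at least $1/4$, which gives the first claim.

In the Gaussian case, the conditional probability of class $1$ is $\sigma(w^*x)$ for some $w^*$. Hence $L_\infty(w)-\inf L_\infty=\mathbf E_X(\sigma(wX)-\sigma(w^*X))^2$, where $X$ is a new point. The loss of accuracy is at most $2\mathbf E_X|\sigma(wX)-\sigma(w^*X)|$ by [7, Theorem 2.2], so it tends to zero. ∎

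### 3.1 The Greedy Algorithm in Continuous Time

Until the end of Section 4 we study one class, centred at the origin, with density $f(x)=Z^{-1}e^{-\|x\|^p/p}$ and unit ball $K$. Put
$$g(x)=N\varepsilon^nf(x)=Z^{-1}\tau^{\,1-\|x/R\|^p}.$$
By (H), for each fixed $r$,
$$\sup\big\{|\log g(x)-\log g(y)|:\ \|x\|\le2R,\ |x-y|\le r\varepsilon\big\}\to0. \tag{1}$$
Also, for large $N$,
$$g\le1\ \text{ outside }2RK,\qquad \min\{1,g(x)\}\le Ce^{-\|x/R\|}\ \text{ everywhere}. \tag{2}$$

A *configuration* is a finite set of points $(x,t)\in\mathbb R^n\times(0,1]$ with distinct times $t$. We scan it by increasing time. Let $\Pi$ be a Poisson configuration with intensity $\varepsilon^{-n}g(x)\,dx\,dt$, and let $S_t$ be the set of locations accepted up to time $t$. The function
$$v_t(x)=\mathbf P\big(\operatorname{dist}(x,S_t)>\varepsilon\big)$$
is nonincreasing in $t$. By (F1),
$$\mathbf E\,\#(S_t\cap V)=\varepsilon^{-n}\int_Vg(x)\int_0^tv_s(x)\,ds\,dx. \tag{3}$$

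Partition $\mathbb R^n$ into half-open cubes of diameter $\varepsilon$, called *cells*. A cell has volume $n^{-n/2}\varepsilon^n$ and contains at most one accepted point.

**Definition 2.** A *chain* is a sequence of points with decreasing times in which consecutive locations are at distance at most $\varepsilon$.

**Lemma 1.** *Let $z$ be accepted in exactly one of two configurations $\omega,\omega'$. Then there is a chain from $z$ to a point of $\omega\triangle\omega'$, all of whose points are accepted in exactly one of them.*

*Proof.* Suppose that $z\in\omega\cap\omega'$ is accepted in $\omega$ only. In $\omega'$ it is blocked by an earlier accepted point $z'$ within distance $\varepsilon$. This point is not accepted in $\omega$, since it would block $z$ there. Repeat the argument with $z'$. As the configurations are finite, we reach $\omega\triangle\omega'$. ∎

Long chains are rare at early times. Suppose that $g\le2\lambda$ on a set $U$. By (F1), the expected number of chains of $j$ points of $\Pi$ that lie in $U$, start in $V$, and have times at most $T/\lambda$ is at most
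$$\frac{\operatorname{vol}V}{\kappa\varepsilon^n}\cdot\frac{(2T\kappa)^j}{j!}. \tag{4}$$
This lets us compare the algorithm with its version for uniform input.

**Lemma 2.** *There is a nonincreasing function $a:[0,\infty)\to(0,1]$, depending only on $n$, such that for every $T$,*
$$\sup\big\{|v_t(x)-a(tg(x))|:\ \|x\|\le2R,\ 0<t\le1,\ tg(x)\le T\big\}\to0 .$$
*The function $\rho(s)=\int_0^sa$ increases to a limit $\theta\in(0,\infty)$.*

*Proof.* Run the algorithm with radius $1$ on a Poisson process of unit intensity in $B(0,j)\times(0,s]$. Let $a_j(s)$ be the probability that no point of $B(0,1)$ is accepted. It is nonincreasing in $s$ and at least $e^{-\kappa s}$.

Delete from a configuration all points outside $B(x,j\varepsilon)$. By Lemma 1, this affects the accepted points in $B(x,\varepsilon)$ only if $B(x,j\varepsilon)$ contains a chain of $j$ points starting in $B(x,\varepsilon)$. Put $\delta_j=(2T\kappa)^j/j!$. The count (4), applied to uniform input, gives $|a_j(s)-a_{j'}(s)|\le\delta_j$ for $j'\ge j$ and $s\le T$. So $a=\lim_j a_j$ exists.

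In the same way, for large $N$, restricting $\Pi$ to $B(x,j\varepsilon)$ changes $v_t(x)$ by at most $\delta_j$. Centre at $x$, multiply space by $1/\varepsilon$, and multiply time by $g(x)$. By (1), the restricted process up to time $t$ is then within $o(1)$, in total variation, of the process defining $a_j(tg(x))$. The supremum is therefore at most $2\delta_j+o(1)$, and $j$ is arbitrary.

Finally, apply (3) to the cell containing the origin, with $t=T/g(0)$. The left side is at most $1$, and the right side tends to $n^{-n/2}\rho(T)$. Thus $\theta\le n^{n/2}$. ∎

The constant $\theta$ will cancel from the final result. We next show that a cell soon stops accepting points, whatever happens far from it. Let $Q^+$ be the closed $\varepsilon$-neighbourhood of a cell $Q$.

**Lemma 3.** *There are $C$ and $\gamma\in(0,1]$, depending only on $n$, with the following property. Suppose that $\lambda/2\le g\le2\lambda$ on $Q^+$ and that $0<T\le\lambda$. Then there is an event, determined by the points of $\Pi$ in $Q^+$ and of probability at least $1-CT^{-\gamma}$, on which no configuration agreeing with $\Pi$ in $Q^+$ accepts a point of $Q$ after time $T/\lambda$.*

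*Proof.* Rescale space and time so that $\varepsilon=1$, the intensity on $Q^+$ lies in $[1/2,2]$, and the time in question is $T$. Let $k$ bound the size of a subset of $Q^+$ with mutual distances greater than $1$. For a tuple $A$ of $j\le k$ points of $Q^+$, put
$$V(A)=\{x\in Q:\operatorname{dist}(x,A)>1\},\qquad r(A)=\max_{x\in\overline Q}\operatorname{dist}(x,A),$$
with $r(\emptyset)=\infty$. If $V(A)\ne\emptyset$, then $r(A)>1$. If $r(A)>1+\delta$ with $\delta\le1$, then $\operatorname{vol}V(A)\ge\delta^n\operatorname{vol}Q$.

For $j\ge1$ the function $r$ is semialgebraic, so $G(A,r(A))=0$ for a nonzero polynomial $G(A,y)$. Divide $G$ by the highest possible power of $y-1$. Then $G(\cdot,1)$ is a nonzero polynomial, and $G(A,r(A))=0$ still holds whenever $r(A)\neq1$. Hence $1<r(A)\le1+\delta$ implies $|G(A,1)|\le C\delta$. By (F4), such tuples form a set of volume at most $C\delta^\alpha$, where we use one $\alpha$ for all $j\le k$.

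Put $h=1+n(k+1)/\alpha$. For $s\ge2$, let $H(s)$ be the following event: for every tuple $A$ of at most $k$ distinct locations of points of $\Pi$ in $Q^+\times(0,s]$ with $V(A)\neq\emptyset$, the process has a point in $V(A)\times(s,s^h]$. Take $\delta=s^{-(k+1)/\alpha}$, so that $\delta^n(s^h-s)\ge s-1$. By (F1),
$$\mathbf P(H(s)\text{ fails})\le Cs^k\big(\delta^\alpha+e^{-(s-1)\operatorname{vol}(Q)/2}\big)\le C/s .$$

Let $\gamma=h^{-k-1}$ and $s_i=T^{\gamma h^i}$, so that $s_{k+1}=T$. We may assume $s_0\ge2$, since otherwise the empty event works for large $C$. The event $H(s_0)\cap\dots\cap H(s_k)$ has probability at least $1-CT^{-\gamma}$.

Suppose that this event holds, and that a configuration agreeing with $\Pi$ in $Q^+$ accepts $x\in Q$ after time $T$. Let $A_i$ list the locations it has accepted in $Q^+$ by time $s_i$. Then $x\in V(A_i)$, so a point arrives in $V(A_i)$ during $(s_i,s_{i+1}]$. Either that point is accepted, or it is blocked by a point of $Q^+$ accepted during the same interval. This gives $k+1$ accepted points in $Q^+$, a contradiction. ∎

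Together, the bounds for early and late times control the fluctuations.

**Lemma 4.** *Let $\psi$ be measurable with $|\psi(u)|\le(1+|u|)^3$. For large $N$ and all $t\le1$,*
$$\operatorname{Var}\sum_{x\in S_t}\psi(x/R)\le C(R/\varepsilon)^n .$$

*Proof.* Let $T\ge1$ and $j\in\mathbb N$ be constants to be chosen. Partition $\mathbb R^n$ into cubes of side $10j\varepsilon$, called *blocks*. For a block $W$ with centre $x_W$, let $W^*$ and $W^{**}$ be the concentric cubes made of $3^n$ and $5^n$ blocks. Put $\lambda=\max\{1,g(x_W)\}$. By (1) and (2), for large $N$ we have $g\le2\lambda$ on $W^{**}$, and also $g\ge\lambda/2$ there if $\lambda>1$.

*Bad blocks.* Call a point *early* if its time is at most $T/\lambda$. If $\lambda\le T$, all points are early. If $\lambda>T$, call a cell meeting $W^*$ *slow* when its event from Lemma 3 fails. Call $W$ *bad* if one of the following holds:

- $W^*$ contains a chain of $j$ early points of $\Pi$;
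- there is a sequence of $j$ distinct slow cells with consecutive distances at most $\varepsilon$.

Badness is determined by $\Pi$ in $W^{**}$. Let $D$ be the number of cells within $2\varepsilon$ of a given cell. Among any $j$ cells, at least $j/D$ have pairwise disjoint sets $Q^+$. Hence (4) and Lemma 3 give, for large $T$,
$$\mathbf P(W\text{ is bad})\le Cj^n\Big(\frac{(2T\kappa)^j}{j!}+D^j(CT^{-\gamma})^{j/D}\Big),$$
with $C$ depending only on $n$. Choose $T$ so that $D(CT^{-\gamma})^{1/D}\le1/2$. Then choose $j$ so that the bound is at most $q_0=(2\cdot3^n)^{-9^n}$.

*Other blocks are unaffected by distant changes.* Suppose that $W$ is not bad and that $\omega$ agrees with $\Pi$ in $W^{**}$. We claim that both accept the same points in $W$. Otherwise, Lemma 1 gives a chain from $W$ to the outside of $W^{**}$. Its maximal initial segment in $W^*$ consists of points of $\Pi$ and has endpoints at least $(10j-1)\varepsilon$ apart.

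The points of this segment that are not early come first. Each is accepted in $\Pi$ or in $\omega$, and so lies in a slow cell. Erasing loops from this sequence of cells leaves fewer than $j$ cells, so this part has displacement at most $2j\varepsilon$. Fewer than $j$ early points follow. The total displacement is at most $3j\varepsilon$, which is a contradiction.

*Resampling.* Let $F$ be the sum in the statement, and let $F^W$ be its value after resampling $\Pi$ in $W$. Consider the blocks in which the accepted points change. By Lemma 1, together with $W$ they form a connected set, where blocks that touch are adjacent. By the claim, those outside $W^{**}$ are bad.

Let $r_W$ be the radius of this set about $W$, measured in blocks. If $r_W\ge r$, there is a self-avoiding path of $r$ steps from $W$ whose blocks outside $W^{**}$ are all bad. At least $(r-5^n)/9^n$ of these blocks have pairwise disjoint enlarged cubes. Therefore
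$$\mathbf P(r_W\ge r)\le3^{nr}q_0^{(r-5^n)/9^n}\le C2^{-r}.$$

Each block contains a bounded number of accepted points, so
$$|F-F^W|\le C(1+r_W)^{n+3}(1+|x_W|/R)^3 .$$
Moreover, $F=F^W$ unless one of the two processes has a point in $W$. By (2), this has probability at most $Ce^{-\|x_W/R\|}$. The Cauchy–Schwarz inequality and (F2) now give
$$\operatorname{Var}F\le C\sum_W(1+|x_W|/R)^6e^{-\|x_W/R\|/2}\le C(R/\varepsilon)^n.\qquad∎$$

## 4 Size and Shape of a Dominating Dataset

Let $\nu_K$ be the uniform probability measure on $K$, and put
$$M=\theta\operatorname{vol}(K)(R/\varepsilon)^n,\qquad m(t)=\mathbf E\,\#S_t .$$
The first result of this section says that a reduced class has about $M$ points, spread uniformly over $RK$.

**Proposition 2.** *Let $Y$ be the set accepted from $k$ independent points of density $f$, where $k/N$ converges to a limit in $(0,1)$. Then:*

1. *$M^{-1}\sum_{x\in Y}\psi(x/R)\to\int\psi\,d\nu_K$ in probability, for every continuous $\psi$ with $|\psi(u)|\le C(1+|u|)^3$;*
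2. *$\sum_{x\in Y}x=o_P(M)$;*
3. *$\#Y=m(k/N)+o_P(MR^{-2})$.*

*Proof.* Put $t=k/N$. Let $q_N(u)$ be the probability that the cell containing $Ru$ meets $S_t$. By (2), $q_N(u)\le Ce^{-\|u\|}$. If $\|u\|>1$, then $g\to0$ on this cell, and so $q_N(u)\to0$.

If $\|u\|<1$, then $\lambda=g(Ru)\to\infty$. By (3) and Lemma 2, the cell accepts a point by time $T/\lambda$ with probability $n^{-n/2}\rho(T)+o(1)$. By Lemma 3, it accepts one later with probability at most $CT^{-\gamma}$. Letting $T\to\infty$ gives $q_N(u)\to n^{-n/2}\theta$. By dominated convergence,
$$M^{-1}\,\mathbf E\sum_{x\in S_t}\psi(x/R)\to\int\psi\,d\nu_K. \tag{5}$$

Take the $k$ sample points to be the first $k$ locations of $\Pi$, adding independent points if needed. Put $t^\pm=t\pm N^{-1/3}$. By Chebyshev's inequality for the number of Poisson points, $S_{t^-}\subseteq Y\subseteq S_{t^+}$ w.h.p. Since $v_s$ is nonincreasing in $s$, (3) and (5) give
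$$\mathbf E\sum_{x\in S_{t^+}\setminus S_{t^-}}(1+|x/R|)^3\le\frac{t^+-t^-}{t^-}\,\mathbf E\sum_{x\in S_{t^-}}(1+|x/R|)^3\le CN^{-1/3}M .$$
Combining this with Lemma 4, we obtain
$$\sum_{x\in Y}\psi(x/R)-\mathbf E\sum_{x\in S_t}\psi(x/R)=O_P\big(M^{1/2}+N^{-1/3}M\big)=o_P(MR^{-2}). \tag{6}$$
The last step uses $R^p=O(\log N)$ and $R^2M^{-1/2}=C(\varepsilon R)^{n/2}R^{2-n}\to0$.

Part 1 follows from (5) and (6). Part 3 is (6) with $\psi=1$. For part 2, let $\psi$ be a coordinate function. Its expected sum vanishes because $f$ is even. ∎

The leading size $M$ does not depend on the proportion of the class. That proportion appears in the next term.

**Proposition 3.** *If $t_0\to\pi_0$ and $t_1\to\pi_1$, then*
$$m(t_1)-m(t_0)=MR^{-p}\Big(n\log\frac{\pi_1}{\pi_0}+o(1)\Big).$$

*Proof.* By (3), the difference equals $\varepsilon^{-n}\int I(x)\,dx$, where $I(x)=g(x)\int_{t_0}^{t_1}v_s(x)\,ds$. We use the coordinate $q=\log g(x)$. The image of Lebesgue measure has density
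$$J(q)=n\operatorname{vol}(K)\,(R^p-p\log Z-pq)^{n/p-1},\qquad q<\log(\tau/Z).$$

Fix $A>2$. Uniformly for $|q|\le A$, we have $J(q)\sim n\operatorname{vol}(K)R^{n-p}$. By Lemma 2, uniformly in the same range,
$$I(x)=\rho(\pi_1e^q)-\rho(\pi_0e^q)+o(1).$$

For $q<-A$, we use $|I(x)|\le e^q$. In each cell containing a point $x$ with $q>A$, apply Lemma 3 with $\lambda=g(x)$ and $T=\lambda\min\{t_0,t_1\}$. By (1) and (3), the integral of $|I|$ over this cell is at most $C$ times the integral of $e^{-\gamma q}$. Hence
$$\int_{\{|q|>A\}}|I(x)|\,dx\le Ce^{-\gamma A/2}\int e^{-\gamma|q|/2}J(q)\,dq\le Ce^{-\gamma A/2}R^{n-p}.$$
For the last inequality, note that $J(q)\le CR^{n-p}(1+|q|)^n$ when $q\le\frac12\log\tau$. The remaining range contributes at most $CR^n\tau^{-\gamma/4}=o(R^{n-p})$.

Letting $N\to\infty$ and then $A\to\infty$, we get
$$\frac{\varepsilon^n\big(m(t_1)-m(t_0)\big)}{n\operatorname{vol}(K)R^{n-p}}\to\int_{\mathbb R}\big(\rho(\pi_1e^q)-\rho(\pi_0e^q)\big)\,dq .$$
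This is a Frullani integral. By Fubini's theorem, it equals
$$\int_{\pi_0}^{\pi_1}\!\int_{\mathbb R}e^qa(se^q)\,dq\,ds=\int_{\pi_0}^{\pi_1}\frac\theta s\,ds=\theta\log\frac{\pi_1}{\pi_0}.\qquad∎$$

## 5 The Case of Classes with the Same Shape

We return to two classes and put
$$\Delta=\mu_1-\mu_0,\qquad\bar\mu=\frac{\mu_0+\mu_1}2,\qquad\ell=\log\frac{\pi_1}{\pi_0}.$$
In the coordinate $u=(x-\bar\mu)/R$, a perceptron has the form $wx=b+\langle\beta,u\rangle$. Let $L_N(b,\beta)$ be its error on $\tilde{\mathcal D}_N$. The following lemma holds for arbitrary $K_0$ and $K_1$.

**Lemma 5.** *In probability, $\sup_{b,\beta}|L_N(b,\beta)-\Lambda(b,\beta)|\to0$, where*
$$\Lambda(b,\beta)=\frac1{\operatorname{vol}K_0+\operatorname{vol}K_1}\sum_{c}\int_{K_c}\big(c-\sigma(b+\langle\beta,u\rangle)\big)^2du .$$

*Proof.* By Proposition 2, the proportion of class $c$ in $\tilde{\mathcal D}_N$ tends to $\operatorname{vol}K_c/(\operatorname{vol}K_0+\operatorname{vol}K_1)$. Its empirical measure in the coordinate $u$ tends weakly to $\nu_{K_c}$, because $(\mu_c-\bar\mu)/R\to0$. Both functions $(c-\sigma)^2$ are bounded and monotone, so (F3) applies. ∎

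In the rest of this section, $K_0=K_1=K$, and $\Gamma$ is the covariance matrix of $\nu_K$. We can now prove the main result.

**Theorem 1.** *Assume (H). W.h.p., the error $L(\cdot,\tilde{\mathcal D}_N)$ has a unique global minimizer $\hat w$. It is the only critical point with error at most $1/4$, and gradient flow from $w=0$ converges to it. Moreover,*
$$\hat wx=\frac{\big\langle\Gamma^{-1}\Delta+o_P(1),\ x-\bar\mu\big\rangle}{R^2}+\frac{n\ell}{R^p}+o_P\big(R^{-p}+R^{-2}\big),$$
*where the error terms do not depend on $x$.*

*Proof.* Write $\eta=(b,\beta)$, $U=(1,u)$, $z=\langle\eta,U\rangle$ and $\xi=2c-1$. Let $\operatorname{Av}$ denote the average over $\tilde{\mathcal D}_N$. Then
$$L_N(\eta)=\operatorname{Av}\varphi(\xi z),\qquad\varphi(z)=\sigma(-z)^2 .$$
All derivatives of $\varphi$ are bounded, and $\varphi(0)=\frac14$, $\varphi'(0)=-\frac14$, $\varphi''(0)=\frac18$.

*Moments.* By part 1 of Proposition 2, $\operatorname{Av}|U|^3\le C$ w.h.p., and in probability
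$$\operatorname{Av}[UU^\top]\to\begin{pmatrix}1&0\\0&\Gamma\end{pmatrix},\qquad\operatorname{Av}[\xi UU^\top]\to0. \tag{7}$$
A point of class $c$ satisfies $Ru=(x-\mu_c)+\xi\Delta/2$. So part 2 gives
$$\operatorname{Av}u=o_P(R^{-1}),\qquad\operatorname{Av}[\xi u]=\frac{\Delta}{2R}+o_P(R^{-1}). \tag{8}$$
The classes are translates of each other, so they share the function $m$. Part 3 and Proposition 3 then give
$$\operatorname{Av}\xi=\frac{n\ell}{2R^p}+o_P(R^{-p}+R^{-2}). \tag{9}$$

*Uniqueness.* The Hessian of $L_N$ is $\frac18\operatorname{Av}[UU^\top]+O(|\eta|\operatorname{Av}|U|^3)$. By (7), there is a constant $r_0>0$ such that w.h.p. $L_N$ is strongly convex on $\{|\eta|\le r_0\}$, with modulus independent of $N$.

Since $K_0=K_1$,
$$\Lambda(\eta)=\frac14+\int\Big(\sigma(z)-\frac12\Big)^2d\nu_K .$$
The integral is continuous in $\eta$, positive for $\eta\neq0$, and nondecreasing along rays. Hence $\inf_{|\eta|\ge r_0}\Lambda>1/4$. By Lemma 5, w.h.p. the set $\{L_N\le1/4\}$ lies in the open ball of radius $r_0$.

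This set is compact and contains $0$. It therefore contains a global minimizer $\hat\eta=(\hat b,\hat\beta)$, and by strong convexity it contains no other critical point. Gradient flow from $0$, in any linear coordinates, stays in this set and has only critical limit points. So it converges to $\hat\eta$.

*Expansion.* By strong convexity, (8), (9) and $p\ge1$,
$$|\hat\eta|\le C|\nabla L_N(0)|\le C\,|\operatorname{Av}[\xi U]|=O_P(R^{-1}).$$
The critical point equation is $\operatorname{Av}[\xi\varphi'(\xi z)U]=0$. Since $8\xi\varphi'(\xi z)=-2\xi+z+O(z^2)$, it gives
$$\operatorname{Av}[UU^\top]\,\hat\eta=2\operatorname{Av}[\xi U]+O_P(R^{-2}).$$
By (7) and (8), the last $n$ coordinates yield $\hat\beta=R^{-1}(\Gamma^{-1}\Delta+o_P(1))$.

For the first coordinate we need one more term:
$$8\xi\varphi'(\xi z)=-2\xi+z+4\varphi'''(0)\,\xi z^2+O(|z|^3).$$
Averaging gives
$$\hat b=2\operatorname{Av}\xi-\langle\hat\beta,\operatorname{Av}u\rangle-4\varphi'''(0)\,\hat\eta^\top\operatorname{Av}[\xi UU^\top]\,\hat\eta+O_P(R^{-3}).$$
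The second and third terms are $o_P(R^{-2})$, by (8) and (7) respectively. So (9) gives $\hat b=n\ell R^{-p}+o_P(R^{-p}+R^{-2})$. Substituting in $\hat wx=\hat b+\langle\hat\beta,x-\bar\mu\rangle/R$ completes the proof. ∎

The two main terms have the same order exactly when $p=2$. We state the Gaussian case first. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Let the classes be Gaussian with common covariance matrix $\Sigma$ and $\Delta\ne0$. Suppose that $N\varepsilon^n\to\infty$ and $\varepsilon^2\log(N\varepsilon^n)\to0$. Then, coefficientwise and in probability,*
$$\frac{2\log(N\varepsilon^n)}{n+2}\,\hat wx\ \to\ \langle\Sigma^{-1}\Delta,\,x-\bar\mu\rangle+\frac n{n+2}\log\frac{\pi_1}{\pi_0}.$$
*With $d^2=\Delta^\top\Sigma^{-1}\Delta$, the accuracy satisfies*
$$\mathbb A(\hat w)\to\pi_1\Phi\Big(\frac d2+\frac{n\ell}{(n+2)d}\Big)+\pi_0\Phi\Big(\frac d2-\frac{n\ell}{(n+2)d}\Big).$$
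*This limit is the Bayes accuracy if and only if $\pi_0=\pi_1$.*

*Proof.* Here $K=\Sigma^{1/2}B(0,1)$, so $\Gamma=\Sigma/(n+2)$, and $R^2=2\log\tau$. The first claim is then Theorem 1. Under class $c$, the variable $\langle\Sigma^{-1}\Delta,x-\bar\mu\rangle$ is normal with mean $(2c-1)d^2/2$ and variance $d^2$. This gives the accuracy. The Bayes rule is unique up to null sets and is given by the sign of $\langle\Sigma^{-1}\Delta,x-\bar\mu\rangle+\ell$. ∎

In this case $M/N=CR^n/\tau$ and $(\varepsilon R)^n=CR^{2n}/M$. Hence every size with $(\log N)^n\ll M\ll N$ is attained by some $\varepsilon$ satisfying the hypotheses. When $\pi_0\ne\pi_1$, Proposition 1 shows that a random subset of the same size has strictly greater limiting accuracy.

For other tails, one of the two terms dominates.

**Corollary 2.** *Assume (H).*

1. *If $p>2$ and $\Delta\neq0$, the decision boundary converges in probability to $\langle\Gamma^{-1}\Delta,x-\bar\mu\rangle=0$, whatever the class proportions.*
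2. *If $1\le p<2$ and $\pi_0\neq\pi_1$, then on any fixed bounded set the perceptron predicts only the majority class w.h.p. Hence $\mathbb A(\hat w)\to\max\{\pi_0,\pi_1\}$ in probability.*

*In both cases the proportion of each class in $\tilde{\mathcal D}_N$ tends to $1/2$.*

*Proof.* Multiply the expansion in Theorem 1 by $R^2$ in the first case and by $R^p$ in the second. The last assertion follows from (9). ∎

The expansion and both corollaries also hold for the cross-entropy loss, $\varphi(z)=\log(1+e^{-z})$. This function has bounded derivatives and again satisfies $\varphi'(0)=-2\varphi''(0)$, so the same calculation applies. Local strong convexity and $\nabla L_N(0)\to0$ give a critical point near $0$. By convexity, it is the unique global minimizer.

## 6 The Case of Classes with Different Spread

One experiment in [8] reports a large drop in accuracy when one class is thin and $\varepsilon$ is large. We show that, asymptotically, any difference in volume makes the classifier constant, even as $\varepsilon\to0$.

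**Theorem 2.** *Assume (H) and $\operatorname{vol}K_0<\operatorname{vol}K_1$, and let $w$ be near-optimal for $\tilde{\mathcal D}_N$. There is $r_1>0$ such that w.h.p. $\mathcal N_w$ is constant on $B(\bar\mu,r_1R)$. In particular,*
$$\mathbb A(w)\le\max\{\pi_0,\pi_1\}+o_P(1).$$
*If also $K_0\subset K_1$, the constant is $1$, and $\mathbb A(w)\to\pi_1$ in probability.*

*Proof.* Put $\chi=\operatorname{vol}K_1/(\operatorname{vol}K_0+\operatorname{vol}K_1)>1/2$. The perceptron with constant sigmoid output $\chi$ has $\Lambda=\chi(1-\chi)=\frac14-2\delta$ for some $\delta>0$. By Lemma 5, the parameters of $w$ satisfy $\Lambda(b,\beta)\le\frac14-\delta$ w.h.p.

On the other hand, $\Lambda(0,\beta)\ge1/4$. This follows by pairing $u$ with $-u$ and using $y^2+(1-y)^2\ge1/2$.

Each function $F_c=(c-\sigma)^2$ is Lipschitz and monotone, with $\int_{\mathbb R}|F_c(z+b)-F_c(z)|\,dz=|b|$. For $\beta\neq0$, the variable $\langle\beta,u\rangle$ has density at most $C/|\beta|$ under $\nu_{K_c}$. Therefore
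$$\delta\le|\Lambda(b,\beta)-\Lambda(0,\beta)|\le\frac{C|b|}{1+|\beta|}.$$
So $b+\langle\beta,u\rangle$ has the sign of $b$ whenever $|u|\le r_1=\delta/(2C)$. The ball $B(\bar\mu,r_1R)$ has probability tending to one under both classes, which gives the bound on the accuracy.

Now let $K_0\subset K_1$, and suppose that $b\le0$. Put $y(u)=\sigma(b+\langle\beta,u\rangle)$, so that $y(u)+y(-u)\le1$. On $K_0$, the two classes together contribute $y^2+(1-y)^2\ge1/2$. On the symmetric set $K_1\setminus K_0$, the mean of $(1-y)^2$ is at least $1/4$. Thus $\Lambda(b,\beta)\ge1/4$, a contradiction. Hence $b>0$. ∎

For Gaussian classes, the volume condition is $\det\Sigma_0<\det\Sigma_1$, and the inclusion means $\Sigma_0\preceq\Sigma_1$. The theorem allows any fixed $\Delta$ and any $\pi_1$, while $\inf L_\infty\to0$ as $|\Delta|\to\infty$. By Proposition 1, the reduction can therefore take the limiting accuracy from arbitrarily near $1$ to arbitrarily near $0$.

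If the volumes differ by a large enough factor, the same collapse occurs for fixed $\varepsilon$ and every scanning order.

**Proposition 4.** *Fix $\varepsilon>0$, and suppose that $\operatorname{vol}K_1>2^{n+3}\operatorname{vol}K_0$. Build $\tilde{\mathcal D}_N$ in any order, which may depend on the data. If $w$ is near-optimal for $\tilde{\mathcal D}_N$, then $\mathbb A(w)\to\pi_1$ in probability.*

*Proof.* Fix a small $\delta>0$. The following two statements hold w.h.p.

- Every point of class $c$ lies in $(1+\delta)RK_c$. Indeed, the expected number outside is $N^{1-(1+\delta)^p+o(1)}$.
- Every point of $(1-\delta)RK_1$ is within $\delta\varepsilon$ of a sample point of class $1$. Indeed, this set meets $O(R^n)$ cubes of a grid of diameter $\delta\varepsilon$, and each has expected count at least $N^{1-(1-\delta)^p-o(1)}$.

Put $M'=R^n/(\kappa\varepsilon^n)$. Within a class, the balls of radius $\varepsilon/2$ around accepted points are disjoint. So $\#\tilde{\mathcal D}_N=O(M')$, and class $0$ keeps at most $2^n(1+2\delta)^n\operatorname{vol}(K_0)M'$ points. Letting $w_0\to\infty$ shows that the infimum of the total squared error is at most this number.

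Suppose that $\mathcal N_w(x)=0$ for some $|x|\le\sqrt R$. Then $\{\mathcal N_w=0\}$ contains a half-space through $x$. Consider the points of $(1-\delta)RK_1$ lying in this half-space at depth greater than $2\varepsilon$. By symmetry, they make up at least a fraction $\frac12-o(1)$ of its volume. Each is within $(1+\delta)\varepsilon$ of an accepted point of class $1$, and that point is misclassified. The total squared error is therefore at least
$$\Big(\frac18-o(1)\Big)\Big(\frac{1-\delta}{1+\delta}\Big)^n\operatorname{vol}(K_1)M'.$$
For small $\delta$, this exceeds the infimum by a fixed positive multiple of $M'$, which contradicts near-optimality. So w.h.p. $\mathcal N_w=1$ on $B(0,\sqrt R)$, and the claim follows. ∎

## 7 Conclusions and future work

We have identified the classifier that a perceptron learns from a greedy dominating dataset. For Gaussian classes with a common covariance matrix, the reduction preserves the optimal direction and raises the prior odds to the power $n/(n+2)$. It is thus asymptotically harmless exactly when the classes are equally likely. Unequal determinants lead to a constant classifier, as do unequal proportions with heavier tails. All of this happens while the representation error $\varepsilon$ tends to zero, so the balance condition of [8] cannot be dropped. Weighting each representative by the number of points it replaces restores the guarantees of Proposition 1.

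The results are asymptotic in fixed dimension. The small parameter $1/R$ decays only logarithmically, and we make no claim about the numerical values at the sample sizes used in [8]. Theorem 1 also requires $\varepsilon\to0$. For fixed $\varepsilon$, a Gaussian density varies by an unbounded factor across the outer cells, and the comparison with uniform input fails. Whether the exponent $n/(n+2)$ persists there remains open, as does the corresponding question for multi-layer networks.

## References

[1] F. Ayed and S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *Transactions on Machine Learning Research*, 2023.

[2] Yu. Baryshnikov and J. E. Yukich. Gaussian limits for random measures in geometric probability. *Annals of Applied Probability* 15, 2005.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

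[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 2001.

[6] R. A. Davis, E. Mulrow and S. I. Resnick. Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability* 20, 1988.

[7] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] R. Gonzalez-Diaz, M. A. Gutiérrez-Naranjo and E. Paluzo-Hidalgo. Topology-based representative datasets to reduce neural network training resources. *Neural Computing and Applications*, 2022. arXiv:1903.08519.

[9] T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*, second edition, Chapter 4. Springer, 2009.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

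[11] A. B. Owen. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research* 8, 2007.

[12] M. D. Penrose. Random parking, sequential adsorption, and the jamming limit. *Communications in Mathematical Physics* 218, 2001.

[13] M. D. Penrose and J. E. Yukich. Limit theory for random sequential packing and deposition. *Annals of Applied Probability* 12, 2002.

[14] J. Perera-Lago, V. Toscano-Durán, E. Paluzo-Hidalgo, S. Narteni and M. Rucco. Application of the representative measure approach to assess the reliability of decision trees in dealing with unseen vehicle collision data. arXiv:2404.09541, 2024.

[15] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* 33, 1962.

[16] T. Schreiber, M. D. Penrose and J. E. Yukich. Gaussian limits for multidimensional random sequential packing at saturation. *Communications in Mathematical Physics* 272, 2007. Extended version: arXiv:math/0610680.

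[17] O. Sener and S. Savarese. Active learning for convolutional neural networks: a core-set approach. *ICLR*, 2018.
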